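\documentclass[12pt]{amsart}
\usepackage[text={6in,8in},centering,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CP}{\mathbb{C}P}
\DeclareMathOperator{\codim}{codim}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\case}[1]{\par\smallskip\noindent\emph{#1}\ }

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\title[How much does the twist gain?]{Dynamic Feedback Stabilization on Closed Manifolds: how much does the twist gain?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study dynamic feedback on fibre bundles with connected, finite-dimensional fibre over a closed connected $n$-manifold $M$. Belabbas and Ko showed that a dynamic controller which converges from all initial states but one must live on a twisted bundle. We determine the manifolds on which a fully actuated system admits such a controller, and show that the bundle must be of Hopf type. We then prove that the set of non-converging initial states always has codimension at most $2n-1$, however large the controller is. The Hopf fibrations over $S^2$, $S^4$ and $S^8$ attain this bound. For fully actuated systems we find the optimal codimension when $M$ is not simply connected, when its first nonzero homotopy group above degree two has odd degree, and when $n\le 7$ and $M$ is not a homotopy $6$-sphere.
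\end{abstract}

\maketitle

\section{Introduction}

No smooth state feedback globally stabilizes a point of a closed manifold $M$, because the resulting flow would contract $M$. Some initial states must be given up, and a good design gives up as few as possible. A dynamic feedback has more room. It adds a controller state $u\in U$ and reads, locally,
\begin{equation}\label{eq:dyn}
\begin{cases}
\dot x=f(x,v(x,u))\\
\dot u=g(x,u).
\end{cases}
\end{equation}
Globally, the pairs $(x,u)$ form a fibre bundle $E$ over $M$, which the designer may twist.

Belabbas and Ko~\cite{BK} proved two theorems in this setting. The first says that global stabilization still forces $M$ to be contractible. The second says that, for $M$ closed and $\dim U\geq1$, stabilization from all points of $E$ but one forces the bundle to be nontrivial. They leave open when a twisted bundle actually succeeds, and what it can achieve when it does not.

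We answer the first question completely for fully actuated systems. For the second, we measure a feedback by the codimension in $E$ of the set of initial states it gives up. One might hope to make this codimension arbitrarily large, by letting $E$ approximate the path space of $M$. We show that it never exceeds $2\dim M-1$, and we give constructions that match our bounds for large classes of manifolds. Our obstructions apply to every vector field on $E$. Our constructions are for fully actuated or bracket-generating driftless systems, and they use the freedom to choose the input $v$ in~\eqref{eq:dyn}.

The closest earlier work is~\cite{BK}. For state feedback, the global obstruction is proved in~\cite{BB}, and the topology of the set where a stabilizing feedback must be discontinuous is studied in~\cite{Bar}. Gradient feedback from Morse functions with one minimum is familiar from~\cite{KR}. Local obstructions go back to~\cite{Bro}; see~\cite{KK}, and~\cite{JSJ} for recent results in which the inputs form a fibre bundle. On the topological side, our classification rests on Browder's theorem on fibrations of spheres~\cite{Browder}. Our main obstruction belongs to the study of evaluation subgroups begun by Gottlieb~\cite{Got}. Its rational form follows from the work of F\'elix and Halperin~\cite{FH}. Its integral form sharpens a theorem of Weingram~\cite{Wei}, and we prove it directly.

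In what follows, manifolds are smooth, finite-dimensional, second countable and without boundary. The state-space $M$ is closed, connected and of dimension $n\ge1$. The controller space $U$ is connected, as it is in the proofs of~\cite{BK}. It may be noncompact, and it may be a point, which is the case of state feedback.

\section{On dynamic feedback and exceptional sets}

\begin{definition}[Dynamic feedback]
Let $\dot x=f(x,v)$, $v\in\R^\nu$, be a smooth control system on $M$. A \emph{dynamic feedback} consists of a smooth fibre bundle $p:E\to M$ with fibre $U$, a smooth map $v:E\to\R^\nu$, and a smooth vector field $f_{cl}$ on $E$ such that $dp(f_{cl}(z))=f(p(z),v(z))$ for all $z\in E$.
\end{definition}

In~\cite{BK} the controller state is itself the input. The difference plays no role in the obstructions below, whose proofs use only $p$ and $f_{cl}$.

A system $\dot x=f_0(x)+\sum_{i=1}^\nu v_if_i(x)$ is \emph{fully actuated} if $f_1,\dots,f_\nu$ span every tangent space. The map $M\times\R^\nu\to TM$ defined by these fields then has a smooth linear right inverse. Hence \emph{every} smooth vector field on \emph{every} bundle over $M$ is the closed loop of a dynamic feedback. The system is \emph{bracket-generating driftless} if $f_0=0$ and the fields $f_i$, together with their iterated Lie brackets, span every tangent space.

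A closed set $A\subseteq E$ is \emph{Lyapunov stable} if, for each neighborhood of $A$, the solutions starting in some smaller neighborhood remain in the given one for all $t\geq0$. Its \emph{basin} is the set of points whose solution eventually stays in each neighborhood of $A$. It is \emph{asymptotically stable} if it is Lyapunov stable and its basin is a neighborhood of $A$. We fix a target $x^*\in M$ and write $U^*=p^{-1}(x^*)$.

\begin{definition}
Let $W\subseteq E$ be open and nonempty. We say that, on $W$, a dynamic feedback
\begin{enumerate}
\item \emph{strongly stabilizes} $x^*$ if some point $z^*\in U^*$ is asymptotically stable with basin $W$;
\item \emph{weakly stabilizes} $x^*$ if $U^*$ is asymptotically stable with basin $W$;
\item \emph{regulates} $x^*$ if the solutions starting in $W$ exist for all $t\ge0$ and $p(e^{tf_{cl}}z)\to x^*$ uniformly for $z$ in compact subsets of $W$.
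\end{enumerate}
In each case, the closed set $Z=E-W$ is called the \emph{exceptional set}.
\end{definition}

The first two notions come from~\cite{BK}, where the cases $Z=\emptyset$ and $Z=\{z_1\}$ are called \emph{global} and \emph{$1$-point almost global}. The third is implied by either of them. More generally, it holds on the basin of any asymptotically stable subset of $U^*$. Indeed, if one solution enters a given open neighborhood of that subset, then nearby solutions enter it at the same time, and Lyapunov stability controls them from then on.

We set $\codim Z=\dim E-\dim Z$, where $\dim$ is the covering dimension, and $\codim\emptyset=\infty$. No regularity of $Z$ is assumed.

\section{Statement of the main results}

Our first result settles the $1$-point problem. Homology and cohomology have integer coefficients unless others are shown.

\begin{theorem}\label{th:one}
\textup{(a)} Suppose that a dynamic feedback regulates $x^*$ with $\dim Z\le0$, for instance with $Z$ countable. Then $E$ is a homotopy sphere, and one of the following holds, with $s\ge1$:
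\begin{enumerate}
\item[(i)] $U$ is a point and $M$ is a homotopy sphere;
\item[(ii)] $U=S^1$ and $M$ is homotopy equivalent to $\CP^s$;
\item[(iii)] $U=S^3$, $M$ is simply connected, and $H^*(M)=\Z[e]/(e^{s+1})$, where $e$ is the Euler class of an oriented vector bundle of rank $4$;
\item[(iv)] $U$ is a homotopy $7$-sphere and $M$ is a homotopy $8$-sphere.
\end{enumerate}
If the feedback is weakly stabilizing, or if $p$ has a continuous section, only \textup{(i)} can occur.

\textup{(b)} Conversely, let $M$ be as in one of these cases, with $n\neq4$ in case \textup{(i)}. Then every fully actuated system on $M$ is strongly $1$-point almost globally stabilizable, with fibre a point, $S^1$, $S^3$ or $S^7$ respectively.
\end{theorem}

Homotopy $4$-spheres fall under (iii), so the list of manifolds is both necessary and sufficient. Since trivial bundles have sections, part (a) contains Theorem~2 of~\cite{BK}. It also shows that, when $\dim U\ge1$, weak $1$-point stabilization is impossible on twisted bundles as well.

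To describe what can be done on other manifolds, set
\[
k(M)=\min\{j\ge1:\pi_j(M)\ne0\},\qquad h(M)=\min\{j\ge3:\pi_j(M)\ne0\}.
\]
We use $h(M)$ only for simply connected $M$, and it is then finite by Lemma~\ref{lem:rational} below. We also need the Hurewicz map of the double loop space,
\[
\eta_j:\pi_j(M)\cong\pi_{j-2}(\Omega^2M)\longrightarrow H_{j-2}(\Omega^2M),\qquad j\geq 3.
\]

\begin{theorem}\label{th:bound}
Suppose that a dynamic feedback regulates $x^*$ with exceptional set $Z$.
\begin{enumerate}
\item[(a)] If $M$ is not simply connected, or $p$ has a continuous section, or the feedback is weakly stabilizing, then $\codim Z\le k(M)$.
\item[(b)] If $M$ is simply connected, $j\ge3$ is odd and $\eta_j\ne0$, then $\codim Z\le j$.
\item[(c)] If $n\ge2$, then $\codim Z\le n-1$, unless $M$ is simply connected and the algebra $H^*(M;\Q)$ is generated by one class. If that class has degree $a$, then $\codim Z\le n$ for $a$ odd and $\codim Z\le n+a-1$ for $a$ even.
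\item[(d)] In all cases $\codim Z\le2n-1$. If $M$ is a homotopy sphere and equality holds, then $n\in\{1,2,4,8\}$.
\end{enumerate}
\end{theorem}

For closed $M$, Theorem~1 of~\cite{BK} says that $Z\ne\emptyset$. Part (d) replaces this by a bound that does not depend on the controller. By Theorem~\ref{th:one}(b), the bound is attained on $S^1$, $S^2$, $S^4$ and $S^8$.

\begin{theorem}\label{th:build}
\textup{(a)} A fully actuated system on $M$ can be strongly stabilized, and can be weakly stabilized, on a trivial bundle with $\codim Z=k(M)$.

\textup{(b)} If $M$ is simply connected, a fully actuated system on $M$ can be strongly stabilized on a bundle with compact fibre with $\codim Z\ge h(M)$.

\textup{(c)} For a bracket-generating driftless system, codimensions at least as large as those in \textup{(a)}, \textup{(b)} and Theorem~\ref{th:one}\textup{(b)} are reached by feedbacks that regulate $x^*$. Here $W$ is the basin of an asymptotically stable periodic orbit in $U^*$.
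\end{theorem}

Let $c(M)$ be the largest value of $\codim Z$ over all strongly stabilizing feedbacks for a fully actuated system on $M$. It depends neither on the system nor on $x^*$.

\begin{corollary}\label{cor:values}
If $M$ is not simply connected, then $c(M)=1$. If $M$ is simply connected and $h(M)$ is odd, then $c(M)=h(M)$; in particular $c(M)=3$ if $\pi_3(M)\neq0$. For $n\le7$ the remaining cases, those with $\pi_1(M)=\pi_3(M)=0$, are as follows:
\[
\begin{array}{c|ccccccc}
\text{homotopy type}&S^4&\CP^2&S^5&S^6&\CP^3&S^7&\text{any other, }n=7\\ \hline
c(M)&7&5&5&\text{in }[6,10]&7&7&5
\end{array}
\]
\end{corollary}

Thus twisting never raises the optimal codimension for weak stabilization. For strong stabilization it does not raise it when $k(M)$ is odd, as for $SO(3)$, tori and odd spheres. It always raises it when $k(M)=2$. On $\CP^s$, the shape space of planar formations, the optimum goes from $2$ to $2s+1$. When $h(M)$ is even, we do not determine $c(M)$ in general, and $S^6$ is the first case left open.

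\section{Background on algebraic and differential topology}

We use freely the Hurewicz and Whitehead theorems, obstruction theory, duality, the Serre spectral sequence and Sullivan's minimal models; see~\cite{Hat,FHT}. The more specific results we need are listed here.

\head{Loop spaces.}
For simply connected $M$, let $q_j:M\to P_j$ be the $j$th Postnikov section. It is an isomorphism on $\pi_i$ for $i\le j$, and $\pi_i(P_j)=0$ for $i>j$. By Serre's finiteness theorems, a simply connected finite complex has finitely generated homotopy groups, and its loop space has finitely generated homology groups. A simply connected CW complex with finitely generated homotopy groups is homotopy equivalent to one with finite skeleta. The Hurewicz map of a connected loop space is injective after tensoring with $\Q$ (Cartan--Serre).

Let $i\geq3$, and put $r=i-1$ if $i$ is odd and $r=2i-2$ if $i$ is even. Then $H_r(\Omega S^i)=\Z$, and there are generators $\gamma_N$ of $H^{rN}(\Omega S^i)\cong\Z$ with
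\begin{equation}\label{eq:divided}
\gamma_1^N=N!\,\gamma_N .
\end{equation}
Moreover, $\Omega S^i$ has a CW model with one cell in each dimension divisible by $i-1$. Its cell of dimension $2i-2$ is attached to $S^{i-1}$ by the Whitehead square of the identity~\cite[Sections 3.2 and 4.J]{Hat}. Adams~\cite{Adams} proved that this square vanishes only if $i\in\{2,4,8\}$.

\head{Manifolds.}
If $Z$ is closed in an oriented $m$-manifold $E$, then $H_i(E,E-Z)\cong\check H_c^{m-i}(Z)$, and this group vanishes when $m-i>\dim Z$~\cite[II.16 and V.9]{Bredon}. A connected noncompact $m$-manifold is homotopy equivalent to a complex of dimension at most $m-1$~\cite{Wopen}.

A \emph{homotopy sphere} is a closed manifold homotopy equivalent to a sphere. By the work of Smale, Freedman and Perelman~\cite{Mil,Fre,MT}, it is homeomorphic to a sphere. In dimension $3$ it is diffeomorphic to $S^3$, and in every dimension other than $4$ it has a Morse function with exactly two critical points. Hatcher's theorem $\operatorname{Diff}(S^3)\simeq O(4)$~\cite{Smale} implies that every smooth $S^3$-bundle is the sphere bundle of a vector bundle.

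\begin{theorem}[Browder~\cite{Browder}]\label{th:browder}
If a sphere is the total space of a fibre bundle whose base and fibre are connected polyhedra of positive dimension, then the fibre is homotopy equivalent to $S^1$, $S^3$ or $S^7$.
\end{theorem}

\begin{theorem}[Wall~\cite{Wall}]\label{th:wall}
Let $C$ be a compact connected $m$-manifold with nonempty boundary. If $(C,\partial C)$ is $r$-connected and $r\le m-4$, then $C$ is obtained from a collar of $\partial C$ by attaching handles of index greater than $r$.
\end{theorem}

\begin{theorem}[Serre, see {\cite[Th\'eor\`eme 1.6]{Gro}}]\label{th:serre}
Let $B$ be a finite connected complex. Every torsion class in $H^3(B)$ is, for some $N$, the obstruction to lifting some principal $\mathrm{PU}(N)$-bundle over $B$ to $\mathrm U(N)$.
\end{theorem}

\head{Low degrees.}
For simply connected $M$ there is Whitehead's exact sequence~\cite{Wseq}
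\begin{equation}\label{eq:gamma}
H_4(M)\to\Gamma(H_2(M))\to\pi_3(M)\to H_3(M)\to0 .
\end{equation}
Here $\Gamma(G)=H_4(K(G,2))$, and the first map is induced by $q_2$. One has $\Gamma(\Z)=\Z$, $\Gamma(\Z/b)=\Z/b$ for $b$ odd, $\Gamma(\Z/b)=\Z/2b$ for $b$ even, and
\[
\Gamma(G\oplus G')=\Gamma(G)\oplus\Gamma(G')\oplus(G\otimes G').
\]
For odd $b>1$, the space $K(\Z/b,2)$ has $H_3=H_5=0$ and $H_6\ne0$~\cite{EM}.

\section{Proof of the results}

We first pass from dynamics to topology. Call a closed set $Z\subsetneq E$ a \emph{cut} if the restriction of $p$ to $W=E-Z$ is null-homotopic. Call it a \emph{relative cut} if moreover $U^*\subseteq W$ and the null-homotopy can be chosen constant on $U^*$.

\begin{proposition}\label{prop:cut}
The exceptional set of a feedback that regulates $x^*$ is a cut. If the feedback is weakly stabilizing, it is a relative cut.
\end{proposition}

\begin{proof}
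The map $(t,z)\mapsto p(e^{tf_{cl}}z)$ extends continuously to $[0,\infty]\times W$, with value $x^*$ at $t=\infty$. In the weak case $U^*$ is Lyapunov stable, hence forward invariant, so this homotopy is constant on $U^*$.
\end{proof}

The obstructions therefore follow from the first of the next two theorems. The second provides the bundles for Theorem~\ref{th:build}(b).

\begin{theorem}\label{th:topA}
The conclusions of Theorem~\ref{th:bound} hold for every cut $Z$, and those of Theorem~\ref{th:one}\textup{(a)} hold for every cut with $\dim Z\le0$. In both, ``weakly stabilizing'' is to be read as ``$Z$ is a relative cut''.
\end{theorem}

\begin{theorem}\label{th:topB}
If $M$ is simply connected, it is the base of a smooth bundle with closed connected fibre whose total space is $(h(M)-1)$-connected.
\end{theorem}

\subsection{Proof of Theorem~\ref{th:topA}}

We write $m=\dim E$. A closed set can be wildly embedded, so we use duality in place of general position.

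\begin{lemma}\label{lem:remove}
Let $Z\subseteq E$ be closed with $\codim Z>j$, and let $W=E-Z$. Then $H_i(E,W;L)=H^i(E,W;L)=0$ for $i\le j$ and every local system $L$ on $E$. If $j\ge1$, then $W$ is connected and $\pi_1(W)\to\pi_1(E)$ is onto.
\end{lemma}

\begin{proof}
Let $\tilde Z$ and $\tilde W$ be the preimages of $Z$ and $W$ in the universal cover $\tilde E$. This cover is orientable and $\dim\tilde Z=\dim Z$. Hence $H_i(\tilde E,\tilde W)\cong\check H^{m-i}_c(\tilde Z)=0$ for $i\le j$. The singular complex of $(\tilde E,\tilde W)$ consists of free $\Z[\pi_1(E)]$-modules, so it has a chain contraction in degrees at most $j$. This proves the first claim. If $j\ge1$, then $\tilde W$ is connected, which proves the second.
\end{proof}

\head{Obstruction on trivial bundles and to weak stabilization.}
We prove Theorem~\ref{th:bound}(a). Let $k=k(M)$, and suppose that $Z$ is a cut with $\codim Z>k$.

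If $k=1$, both maps $\pi_1(W)\to\pi_1(E)\to\pi_1(M)$ are onto, the second because $U$ is connected. Their composite is trivial, a contradiction.

Let $k\ge2$, so that $H_k(M)\cong\pi_k(M)\ne0$. If $p$ has a section, both maps $H_k(W)\to H_k(E)\to H_k(M)$ are onto, again a contradiction. If $Z$ is a relative cut, the composite
\[
H_k(W,U^*)\to H_k(E,U^*)\to H_k(M,x^*)
\]
is zero. But the first map is onto by Lemma~\ref{lem:remove}, and the second is onto because $\pi_k(E,U^*)\cong\pi_k(M)\cong H_k(M,x^*)$. This proves (a).

\head{Obstruction in odd degrees.}
Part (b) needs two lemmas. The first is where the finite dimension of $U$ enters. It compares $U$ with a loop space, in the manner of~\cite{SW} and~\cite{BK}.

\begin{lemma}\label{lem:compress}
Let $M$ be simply connected and let $Z$ be a cut with $\codim Z>j$. Then $q_jp:E\to P_j$ is null-homotopic. Let $K$ be a CW model with finite skeleta of the universal cover of $\Omega P_j$. For every based map $\alpha:S^i\to M$ with $i\ge3$, the lift $\Omega S^i\to K$ of $\Omega(q_j\alpha)$ is homotopic to a map into a skeleton of $K$.
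\end{lemma}

\begin{proof}
The map $q_jp$ is null-homotopic on $W$. The obstructions to its being null-homotopic on $E$ lie in the groups $H^l(E,W;\pi_l(P_j))$, all of which vanish by Lemma~\ref{lem:remove}. We may thus choose paths $\omega_z$ from $q_j(x^*)$ to $q_jp(z)$ that depend continuously on $z\in E$.

The fibre $U$ is homotopy equivalent to the space $F$ of pairs $(z,\sigma)$, where $z\in E$ and $\sigma$ is a path from $p(z)$ to $x^*$. Fix $z_0\in U^*$ and consider
\[
\Omega M\to F\to\Omega P_j,\qquad \sigma\mapsto(z_0,\sigma),\qquad (z,\sigma)\mapsto\omega_z*(q_j\circ\sigma).
\]
The loop $\omega_{z_0}$ is null-homotopic, so the composite is homotopic to $\Omega q_j$. Hence $\Omega(q_j\alpha)$ factors up to homotopy through $U$. Since $\Omega S^i$ is simply connected, its lift to $K$ factors through the universal cover of $U$. That cover is a finite-dimensional complex, and cellular approximation completes the proof.
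\end{proof}

The second lemma is the key step.

\begin{lemma}\label{lem:key}
Let $Y=\Omega S^i$ with $i\ge3$, and let $r$ be as in~\eqref{eq:divided}. Let $g:Y\to X$ be a map to a simply connected finite complex, with homotopy fibre $\Phi$. Then $H_r(\Phi)\to H_r(Y)=\Z$ is onto.
\end{lemma}

\begin{proof}
Suppose that the image lies in $\ell\Z$ for a prime $\ell$. The fibration $\Omega X\to\Phi\to Y$ shows that $\Phi$ is connected and has finitely generated homology groups. By universal coefficients, there is $t\in H^r(\Phi)$ such that $\gamma_1|_\Phi-\ell t$ lies in the finite group $\operatorname{Ext}(H_{r-1}(\Phi),\Z)$. So, for some integer $b\ge1$,
\begin{equation}\label{eq:t}
b\,\gamma_1|_\Phi=b\ell\,t .
\end{equation}

We claim that a positive power of $t$ extends to $Y$. We use the standard device of taking powers to get past the differentials of the cohomology spectral sequence of $\Phi\to Y\to X$. Suppose that $y=t^N$ survives to the page $E_\rho$. By~\eqref{eq:t}, the class $By$, with $B=(b\ell)^N$, comes from $Y$. Hence $B\,d_\rho y=0$. Since $y$ has even degree,
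\[
d_\rho(y^B)=B\,y^{B-1}d_\rho y=0,
\]
and $y^B$ survives to $E_{\rho+1}$. All differentials vanish for $\rho>\dim X$, so the claim follows.

We thus have $t^N=\lambda\gamma_N|_\Phi$ for some $N\ge1$ and $\lambda\in\Z$. By~\eqref{eq:divided} and~\eqref{eq:t}, the class
\[
w=b^N(N!-\ell^N\lambda)\,\gamma_N
\]
restricts to zero on $\Phi$. It therefore has positive filtration, and $w^{\dim X+1}=0$. The exponent of $\ell$ in $N!$ is $\sum_{l\ge1}\lfloor N/\ell^l\rfloor<N$, so $N!-\ell^N\lambda\ne0$. Thus $w$ is a nonzero rational multiple of $\gamma_1^N$, which is not nilpotent in $H^*(Y;\Q)$. This is a contradiction.
\end{proof}

We now prove Theorem~\ref{th:bound}(b). Let $j\ge3$ be odd, let $Z$ be a cut with $\codim Z>j$, and let $\alpha:S^j\to M$ be a based map. We show that $\eta_j(\alpha)=0$. Lemma~\ref{lem:compress} gives a map $g:\Omega S^j\to X$, where $X$ is a skeleton of $K$, which we take of dimension at least $2$. Let $\Phi$ be its homotopy fibre. The base of the fibration $\Omega X\to\Phi\to\Omega S^j$ is $(j-2)$-connected, so there is an exact sequence
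\[
H_{j-1}(\Phi)\to H_{j-1}(\Omega S^j)\xrightarrow{\ \tau\ }H_{j-2}(\Omega X),
\]
with $\tau$ the transgression. By Lemma~\ref{lem:key}, $\tau=0$. The middle group is generated by the bottom sphere $S^{j-1}$. Up to sign, $\tau$ sends this generator to the Hurewicz image of the adjoint $S^{j-2}\to\Omega X$ of $g|_{S^{j-1}}$. That image is therefore zero.

Mapping to $\Omega K$, which is homotopy equivalent to the identity component of $\Omega^2P_j$, we get $(\Omega^2q_j)_*\eta_j(\alpha)=0$. The map $q_j$ is $(j+1)$-connected. Hence $\Omega^2q_j$ is $(j-1)$-connected and is an isomorphism on $H_{j-2}$. So $\eta_j(\alpha)=0$, which proves (b).

For comparison, Weingram's theorem~\cite{Wei} says that an essential map $\Omega S^j\to K(G,j-1)$, with $j$ odd and $G$ finitely generated, cannot be deformed into a finite skeleton. It shows that the bottom sphere vanishes in $H_{j-1}(X)$. The vanishing in $H_{j-2}(\Omega X)$ obtained above implies this, by the homology suspension.

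\head{The bound in terms of the dimension.}
Parts (c) and (d) come from locating a rational homotopy group of odd degree. The computation is a standard one with minimal models.

\begin{lemma}\label{lem:rational}
Let $M$ be simply connected, and let $j$ be the least odd integer with $\pi_j(M)\otimes\Q\ne0$. Then $j$ exists. Either $j\le n-1$, or $H^*(M;\Q)$ is generated by one class, of degree $a$ say. In the latter case $j=n$ if $a$ is odd, and $j\le n+a-1$ if $a$ is even.
\end{lemma}

\begin{proof}
Allow $j=\infty$ for now. The generators of degree less than $j$ of the minimal model have even degree, and their differentials vanish by parity and minimality. So in degrees less than $j$, the algebra $H^*(M;\Q)$ agrees with a polynomial algebra on generators of even degree. Assume $j\ge n$.

If $n$ is odd, there is no cohomology in odd degrees below $n$. By duality $M$ is a rational homology sphere, and $j=n$.

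If $n$ is even, then $j>n$. There is exactly one monomial $\mu$ of degree $n$, and by duality every monomial of degree at most $n$ divides $\mu$. Suppose there were distinct generators $y,y'$ with $\deg y\le\deg y'\le n$. Then $\mu y/y'$ would be a monomial of degree at most $n$ that does not divide $\mu$. Hence one generator $y$, of even degree $a$, generates $H^*(M;\Q)$. The monomial $\mu y$ vanishes in cohomology, so $j\le n+a$. By parity $j\le n+a-1$.
\end{proof}

For this $j$, the Cartan--Serre theorem gives $\eta_j\ne0$. Part (c) now follows from (a) and (b). Since $a\le n$, and since $\codim Z\le1$ when $M=S^1$, we also obtain $\codim Z\le2n-1$.

Suppose that equality holds and that $\alpha:S^n\to M$ is a homotopy equivalence, with $n\ge3$. By (c), $n$ is even. Apply Lemma~\ref{lem:compress} with $j=2n-2$ to get $g:\Omega S^n\to X$, where $X$ is a skeleton of $K$ of dimension at least $2n$. Then $g$ is an isomorphism on $\pi_i$ for $i\le2n-3$, and $\pi_{2n-2}(X)=0$. Its homotopy fibre $\Phi$ is thus $(2n-3)$-connected, and every class in $H_{2n-2}(\Phi)$ is spherical. By Lemma~\ref{lem:key}, the generator of $H_{2n-2}(\Omega S^n)$ is spherical too. Since $\pi_{2n-2}(\Omega S^n,S^{n-1})\cong H_{2n-2}(\Omega S^n)$, the cell of dimension $2n-2$ is attached trivially. Adams's theorem gives $n\in\{4,8\}$. This proves (d).

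\head{Obstruction to $1$-point stabilization.}
Let $Z$ be a cut with $\dim Z\le0$, so that $\codim Z\ge m$. If $m=1$, then $E=M=S^1$ and we are in case (i). Let $m\ge2$. By Theorem~\ref{th:bound}(a), $M$ is simply connected.

\case{$E$ is compact.}
Otherwise $E$ has the homotopy type of a complex of dimension at most $m-1$. By Lemma~\ref{lem:compress}, $q_{m-1}p$ is null-homotopic. Since $q_{m-1}$ is $m$-connected, $p$ itself is null-homotopic. Then the empty set is a cut, against Theorem~\ref{th:bound}(d).

\case{$E$ is a homotopy sphere.}
Let $U_0$ and $U_1$ be distinct fibres. The map $p|_W$ is homotopic to any constant map. By homotopy lifting, the inclusion $W\to E$ is homotopic to a map into $U_0$, and also to a map into $U_1$. Lemma~\ref{lem:remove} then shows that, for $i<m$ and every local system $L$,
\[
H_i(U_0;L)\to H_i(E;L)\ \text{is onto},\qquad H^i(E;L)\to H^i(U_1;L)\ \text{is injective}.
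\]
Let $0<i<m$ and $\xi\in H_i(E;L)$. The class $\xi$ is carried by $U_0\subseteq E-U_1$. Its Poincar\'e dual therefore comes from $H^{m-i}(E,U_1;L\otimes\mathcal O)$, where $\mathcal O$ is the orientation system. So the dual restricts to zero on $U_1$, and hence is zero. We conclude that $H_i(E;L)=0$ for $0<i<m$ and all $L$.

For a cyclic subgroup $G$ of $\pi_1(E)$, take $L=\Z[\pi_1(E)/G]$. Then $G\cong H_1(E;L)=0$. Thus $E$ is a simply connected homology sphere, that is, a homotopy sphere.

\case{The four cases.}
Let $d=\dim U$. If $d=0$ we are in case (i). Otherwise, by Theorem~\ref{th:browder}, $U$ is a homotopy sphere and $d\in\{1,3,7\}$. The Gysin sequence gives
\[
H^*(M)=\Z[e]/(e^{s+1}),\qquad n=s(d+1),
\]
where $e\in H^{d+1}(M)$ is the Euler class of $p$.

If $d=1$, the map $M\to\CP^\infty$ representing $e$ deforms into $\CP^s$. The resulting map is an isomorphism on cohomology, hence a homotopy equivalence. This is (ii).

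If $d=3$, then $U=S^3$ and $p$ is the sphere bundle of a vector bundle, which is orientable since $M$ is simply connected. This is (iii).

If $d=7$, consider the mapping cone $T$ of $p$, which is its Thom space. The Thom class $\theta\in H^8(T)$ satisfies $\theta^2=e\theta$, so $H^*(T)=\Z[\theta]/(\theta^{s+2})$. Modulo $3$, the Adem relation for the Steenrod powers gives $\theta^3=\mathcal P^4\theta=\mathcal P^1\mathcal P^3\theta$. This is zero because $H^{20}(T;\Z/3)=0$. Hence $s=1$, which is (iv).

Finally, if $p$ has a section or $Z$ is a relative cut, then $m\le\codim Z\le k(M)\le n$, so $d=0$. This completes the proof of Theorem~\ref{th:topA}, and with it the proofs of Theorems~\ref{th:one}(a) and~\ref{th:bound}.

\subsection{Proof of Theorem~\ref{th:topB}}

Let $h=h(M)$. We must kill $\pi_2(M)$ without creating homotopy in degrees below $h$. Circle bundles deal with the free part, and lens space bundles deal with the torsion. We identify $\Z/b$ with the group $\mu_b$ of $b$th roots of unity.

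\begin{lemma}\label{lem:lens}
Let $M$ be simply connected and let $\xi:\pi_2(M)\to\mu_b$ be a homomorphism. For arbitrarily large $N$, there is a smooth bundle over $M$ with fibre $S^{2N-1}/\mu_b$ whose connecting map $\pi_2(M)\to\pi_1(S^{2N-1}/\mu_b)=\mu_b$ is $\xi$, up to sign.
\end{lemma}

\begin{proof}
View $\xi$ as a class in $H^2(M;\mu_b)$, and represent it by a \v Cech cocycle $\omega_{\alpha\beta\gamma}$ on a finite good cover. The second cohomology group of the sheaf of smooth $\mathrm U(1)$-valued functions is $H^3(M)$, and the image of $\xi$ in this group is torsion. By Theorem~\ref{th:serre}, it is the obstruction class of a principal $\mathrm{PU}(N)$-bundle, which we may take to be smooth. Lift the transition functions of this bundle to $\mathrm U(N)$. After multiplying the lifts by scalar functions, we have
\[
g_{\alpha\beta}\,g_{\beta\gamma}\,g_{\gamma\alpha}=\omega_{\alpha\beta\gamma}\,I .
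\]
Replacing each $g_{\alpha\beta}$ by a block sum of copies of itself makes $N$ as large as we wish.

The $g_{\alpha\beta}$ define a principal bundle with group $G=\mathrm U(N)/\mu_b$, and the obstruction to lifting it to $\mathrm U(N)$ is $\xi$. Thus the composite $\pi_2(M)\to\pi_1(G)\to\mu_b$ is $\pm\xi$, where the second map is the monodromy of the covering $\mathrm U(N)\to G$. Take the associated bundle with fibre $S^{2N-1}/\mu_b$. The orbit map $\mathrm U(N)\to S^{2N-1}$ is $\mu_b$-equivariant, so the orbit map $G\to S^{2N-1}/\mu_b$ induces this same monodromy on $\pi_1$. The lemma follows.
\end{proof}

Write $\pi_2(M)$ as a finite direct sum of cyclic groups. For each infinite summand, take the circle bundle whose Euler class is the projection onto that summand. For each finite summand, apply Lemma~\ref{lem:lens} to the projection, with $2N-1\ge h$. Let $E$ be the fibre product of these bundles over $M$.

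Its fibre $U$ is closed and connected, and $\pi_i(U)=0$ for $2\le i<h$. The connecting map $\pi_2(M)\to\pi_1(U)$ is an isomorphism, and $\pi_i(M)=0$ for $3\le i<h$. The long exact homotopy sequence gives $\pi_i(E)=0$ for $i<h$.

\subsection{Proof of Theorems~\ref{th:one}(b) and~\ref{th:build}}

For a fully actuated system it suffices to construct a vector field on $E$. We use gradient fields.

\head{Construction of $1$-point stabilizers.}
In case (i), take $E=M$. In case (ii), take the circle bundle whose Euler class generates $H^2(M)$. In case (iii), take the sphere bundle of the given vector bundle. In case (iv), pull back the Hopf bundle $S^{15}\to S^8$ by a smooth homotopy equivalence. Pulling back $S^7\to S^4$ in the same way shows that homotopy $4$-spheres satisfy (iii).

In the last three cases, the Gysin sequence shows that $E$ is a homology sphere of odd dimension. Its fundamental group is a quotient of $\pi_1(U)$, so it is abelian, and hence trivial. In all cases, then, $E$ is a homotopy sphere of dimension other than $4$. Choose a Morse function on $E$ with two critical points, and move its minimum into $U^*$ by a diffeomorphism. The negative gradient flow strongly stabilizes $x^*$, and its exceptional set is the maximum point.

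\head{Construction for fully actuated systems.}
We use the following lemma with $A$ a point or a fibre.

\begin{lemma}\label{lem:gradient}
Let $E$ be a closed connected $m$-manifold, and let $A$ be a closed submanifold with a tubular neighborhood $D=D^l\times A$, where $D^l$ is the closed unit disc. Suppose that $C=E-\operatorname{int}D$ is connected and that $(C,\partial D)$ is $(c-1)$-connected, with $1\le c\le m-3$. Then $A$ is asymptotically stable for a gradient field on $E$, and the complement of its basin has codimension at least $c$.
\end{lemma}

\begin{proof}
Set $\varphi(y,a)=|y|^2$ on $D$. By Theorem~\ref{th:wall}, $\varphi$ extends smoothly to $E$ so that $\varphi\ge1$ on $C$ and all critical points in $C$ are nondegenerate of index at least $c$. The set $A=\varphi^{-1}(0)$ is asymptotically stable for $-\operatorname{grad}\varphi$. Every solution converges either to $A$ or to a critical point in $C$. The complement of the basin is therefore a finite union of stable manifolds of dimension at most $m-c$. Each of them is a countable union of compact discs, so the union has dimension at most $m-c$ by the countable sum theorem.
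\end{proof}

Suppose that $E$ is a closed $(c-1)$-connected total space. Replacing $E$ by $E\times S^N$, with $N\ge c+3$, preserves this property and ensures $m\ge c+3$. For a disc $D$ around a point $z^*\in U^*$, both $C$ and $\partial D$ are $(c-1)$-connected. Lemma~\ref{lem:gradient} then gives strong stabilization with $\codim Z\ge c$. Starting from $E=M$ and $c=k(M)$, we get the strong case of Theorem~\ref{th:build}(a). Starting from the bundle of Theorem~\ref{th:topB}, we get Theorem~\ref{th:build}(b).

For the weak case, let $k=k(M)$ and let $D^n\subset M$ be a disc around $x^*$. The pair $(M-\operatorname{int}D^n,S^{n-1})$ is $(k-1)$-connected. This is clear if $k=1$ or $M=S^2$. Otherwise both spaces are simply connected, and it follows from excision and the relative Hurewicz theorem. Now apply Lemma~\ref{lem:gradient} to $E=M\times S^N$ and $D=D^n\times S^N$, with $N\ge k+3$. In both cases of (a), Theorem~\ref{th:bound}(a) shows that the codimension is exactly $k$.

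\head{Construction for driftless systems.}
We use Coron's theorem~\cite{Cor}: a smooth bracket-generating driftless system on $\R^m$ has a smooth feedback, $1$-periodic in time and vanishing at the origin, for which the origin is globally asymptotically stable.

Take one of the strongly stabilizing gradient flows constructed above, on a closed manifold $E$. Its basin $W$ is the stable manifold of a nondegenerate minimum $z^*$, so it is diffeomorphic to $\R^m$. Choose vector fields $F_1,\dots,F_\nu$ on $E$ that project to $f_1,\dots,f_\nu$, and add finitely many fields $F_i$, $i>\nu$, that span $\ker dp$. Brackets of the lifts project to brackets of the $f_i$, so the family $(F_i)$ is bracket-generating. By Coron's theorem there are smooth functions $w_i$ on $W\times S^1$, where $S^1=\R/\Z$ has coordinate $\vartheta$, such that the periodic orbit $\{z^*\}\times S^1$ is globally asymptotically stable for
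\[
V=\sum_iw_iF_i+\partial_\vartheta .
\]

To extend this field to $E\times S^1$, we slow it down near $Z\times S^1$. Let $(\chi_l)_{l\geq1}$ be a partition of unity on $W\times S^1$ with compact supports. Choose $\varepsilon_l>0$ so small that $\varepsilon_l\chi_l$ and all the $\varepsilon_l\chi_lw_i$ have $C^l$ norm at most $2^{-l}$ on $E\times S^1$. Then $\chi=\sum_l\varepsilon_l\chi_l$ and the functions $\chi w_i$, extended by zero, are smooth on $E\times S^1$. Hence $\chi V$ is the closed loop of a dynamic feedback on $E\times S^1\to M$, with inputs $v_i=\chi w_i$ for $i\le\nu$.

Each forward orbit of $V$ has compact closure in $W\times S^1$, and $\chi$ has a positive lower bound on that closure. So $\chi V$ has the same forward orbits as $V$ in $W\times S^1$, and it vanishes on $Z\times S^1$. The periodic orbit is therefore asymptotically stable with basin $W\times S^1$. Since $\dim(Z\times S^1)\le\dim Z+1$, the codimension has not decreased. This proves Theorem~\ref{th:build}(c).

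\subsection{Proof of Corollary~\ref{cor:values}}

If $M$ is not simply connected, Theorems~\ref{th:bound}(a) and~\ref{th:build}(a) give $c(M)=1$. Let $M$ be simply connected and let $h=h(M)$. The identity component of $\Omega^2M$ is $(h-3)$-connected and has abelian fundamental group, so $\eta_h$ is injective. If $h$ is odd, Theorems~\ref{th:bound}(b) and~\ref{th:build}(b) give $c(M)=h$.

Now let $n\le7$ and $\pi_1(M)=\pi_3(M)=0$, and write $H_i=H_i(M)$. Then $n\ge4$. By~\eqref{eq:gamma}, $H_3=0$ and $H_4\to\Gamma(H_2)$ is onto.

\case{Case $n=4$.}
Here $H_2$ is free and $H_4=\Z$, so $H_2$ has rank at most one. Thus $M\simeq S^4$ or $M\simeq\CP^2$.

\case{Case $n=5$.}
Here $H_4=0$, so $H_2=0$ and $M\simeq S^5$.

\case{Case $n=6$.}
By duality, $H_2$ has the same torsion as $H_3$, and $H_4\cong H_2\cong\Z^b$ for some $b$. Then $b(b+1)/2\le b$, so $b\le1$. If $b=0$, then $M\simeq S^6$. If $b=1$, the square of a generator of $H^2(M)$ generates $H^4(M)$, and by duality its cube generates $H^6(M)$. As in case (ii) above, $M\simeq\CP^3$.

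\case{Case $n=7$.}
By duality, $H_4$ is isomorphic to the torsion subgroup of $H_2$. Hence $\Gamma(H_2)$ is finite, $H_2$ is finite, and $|\Gamma(H_2)|\le|H_2|$. This forces $H_2=\Z/b$ with $b$ odd, and $H_4\to\Gamma(H_2)$ is then an isomorphism. Also $H_5=H_6=0$. If $b=1$, then $M\simeq S^7$. Otherwise the first nonzero relative homology group of $q_2:M\to K(\Z/b,2)$ is in degree $6$, and the relative Hurewicz theorem gives $h(M)=5$.

\smallskip
Since $h(\CP^s)=2s+1$ and $h(S^n)=n$ for $n\geq3$, the degree $h(M)$ is odd in all these cases except $S^4$ and $S^6$. For a homotopy $4$-sphere, Theorems~\ref{th:one}(b) and~\ref{th:bound}(d) give $c(M)=7$. For a homotopy $6$-sphere, Theorems~\ref{th:build}(a) and~\ref{th:bound}(d) give $6\le c(M)\le10$. \qed

\end{document}
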